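# Limits of Optimism and Sampling for Covariance-Adaptive Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far optimistic and sampling-based algorithms for stochastic combinatorial semi-bandits can be improved by tuning. For $d$ independent unit-variance items and actions of size at most $m$, the covariance-adaptive analysis of Zhou et al. (2024) gives gap-free regret $\sqrt{dT}$, up to logarithms, as $T\to\infty$. We construct a set of only $O(d/m)$ actions on which this rate is minimax optimal and is attained by an algorithm that ignores the semi-bandit feedback. On the same set, optimism around the items' empirical means has regret $\Omega(\sqrt{mdT})$ at every horizon $T\ge m^5$. This holds for every symmetric convex confidence region, every nondecreasing radius and any length of initial exploration, whether or not the confidence bounds are valid. The bound is tight up to $\sqrt{\log T}$. At subexponential horizons, Gaussian sampling loses a factor of at least $m^{1/4}/\sqrt{\log T}$, however large or small its optimistic bias and its variance. The cause is a selection bias that the algorithm creates in its own estimates.

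## 1 Introduction

Bandit problems model repeated decisions whose consequences must be learned from the decisions themselves (Lattimore and Szepesvári, 2020). In a combinatorial semi-bandit, an action is a set of items, such as the links of a route, and the reward of each chosen item is revealed. Since actions share items, the standard algorithms pool all observations of an item into one empirical mean. They then add an exploration bonus or a random perturbation.

Zhou et al. (2024) scale the bonus by the covariance of the rewards. For uncorrelated items, their gap-free bound improves on the classical one by a factor $\sqrt m$. It also matches or beats bandit-feedback algorithms when there are fewer actions than items. These statements are asymptotic in the horizon. We ask whether some choice of bonus or perturbation makes them hold with the right dependence on the dimension, and we show that no choice in a large family does.

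**Problem formulation.** There are $d$ items and a family $\mathcal A$ of $P$ actions, each a set of at most $m$ items. We identify an action with its indicator vector and write $x(a)=\sum_{i\in a}x_i$ for $x\in\mathbb R^d$. In round $t$ the learner picks $A_t\in\mathcal A$, earns $Y_t(A_t)$, and sees $Y_{t,i}$ for each $i\in A_t$. The worst-case regret of a policy is
$$
\mathcal R_T=\sup_{\mu}\ \mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\mu(a)-\mu(A_t)\Big).
$$

**Assumptions.** The vectors $Y_t$ are independent with law $\mathcal N(\mu,I_d)$. Gaussian rewards are also used in the lower bound of Zhou et al. The supremum is over all $\mu$ with $|\mu(a)|\le m$ for every action. The learner knows $\mathcal A$, $T$ and the covariance. The letters $c,C$ denote positive absolute constants. Throughout, $m$ exceeds an absolute constant and $T\ge m^5$.

### 1.1 Existing work and limitations

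The first family of algorithms is optimistic. CUCB uses a box-shaped confidence region and has regret $\tilde O(\sqrt{mdT})$ (Chen et al., 2013; Kveton et al., 2015). ESCB (Combes et al., 2015), OLS-UCB (Degenne and Perchet, 2016) and OLS-UCB-C (Zhou et al., 2024) use ellipsoids. Their radii contain a term that grows with $m$ or $d$, which $\log T$ absorbs only at exponentially large horizons.

With exponentially many actions such a loss is unavoidable, since partition matroids force regret $\Omega(\sqrt{mdT})$ even for independent rewards (Kveton et al., 2014). With few actions it can be avoided: the experimental-design algorithm of Wagenmaker et al. (2021) has leading term $\tilde O(\sqrt{dT\log P})$. To our knowledge, it was open whether optimism needs the dimension term in this regime.

The known negative results on optimism concern the coefficient of $\log T$ on a fixed instance, and assume valid confidence bounds (Lattimore and Szepesvári, 2017; Wagenmaker et al., 2021, Proposition 1). Lattimore (2023) shows that confidence intervals in linear regression must grow with the dimension under adaptively chosen covariates. That result leaves open what happens on the data an optimistic algorithm collects for itself.

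The second family samples a parameter and maximizes a linear function. Perrault et al. (2020) analyze Gaussian Thompson sampling, with an additive term exponential in $m$. Zhang and Combes (2021) prove exponential regret for Beta posteriors, and Zhang and Combes (2024) obtain polynomial regret with inflated Gaussians. The sampler COS-V of Zhou et al. has regret $\tilde O(\sqrt{mdT})$ in our setting. Its authors ask whether a different bias or an inflated variance can reach the covariance-adaptive rate.

The closest work to our argument is that of Hamidi and Bayati (2020). They use the bias of adaptively collected estimates to defeat linear Thompson sampling, with action sets that change over time. That sample means are biased downwards in bandits is well known (Nie et al., 2018; Shin et al., 2019). We borrow this idea. Our task is to make the algorithm produce the largest possible bias on a small fixed action set, whatever its tuning.

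### 1.2 Contributions

**A tight lower bound for optimism (Section 2).** We give an action set on which every tuning of optimism is worse than the minimax rate by a factor of order $\sqrt m$.

- *Bandit feedback does better.* MOSS, which sees only total rewards, is minimax optimal on this set.
- *The dimension term cannot be dropped.* Without extra exploration, a radius below $c\sqrt m$ gives linear regret for exponentially many rounds.

**A polynomial lower bound for sampling (Section 3).** No Gaussian sampler of the COS-V type attains the covariance-adaptive rate at subexponential horizons, even when the covariance is the identity and is known.

Section 4 contains the estimation tools and Section 5 derives the theorems. The remaining proofs are in the Appendix.

*Table 1. Worst-case regret on the action set of Section 2.2. The last two rows assume $\log T\le c\sqrt m/\log m$.*

| Feedback | Policies | Regret |
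|---|---|---|
| Semi-bandit | All policies | $\Omega(\sqrt{dT})$ |
| Bandit | MOSS | $O(\sqrt{dT})$ |
| Semi-bandit | CUCB | $O(\sqrt{mdT\log T})$ |
| Semi-bandit | Optimism, any region and radius | $\Omega(\sqrt{mdT})$ |
| Semi-bandit | Sampling, bounded inflation | $\Omega(\sqrt{mdT/\log T})$ |
| Semi-bandit | Sampling, any inflation | $\Omega(m^{1/4}\sqrt{dT/\log T})$ |

## 2 Deterministic optimistic policies

### 2.1 Algorithms

Let $n_{t,i}$ and $\hat\mu_{t,i}$ be the number of observations and the empirical mean of item $i$ before round $t$. Its *width* is $w_{t,i}=n_{t,i}^{-1/2}$. We write $\odot$ for the coordinatewise product. A seminorm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

> **Algorithm 1 (optimism).** The parameters are an integer $n_0\ge1$ and symmetric seminorms $\|\cdot\|_{(t)}$ on $\mathbb R^d$.
>
> 1. Make $n_0$ passes over the inclusion-maximal actions, playing each once per pass.
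> 2. In every later round, play an action that maximizes
> $$S_t(a)=\hat\mu_t(a)+\|a\odot w_t\|_{(t)}.$$

Ties are broken by any rule based on the past. Let $\mathbf 1_j$ be a vector with $j$ ones and zeros elsewhere. The *radius* of the policy is
$$
\rho_t=\|\mathbf 1_m\|_{(t)}/\sqrt m .
$$
We assume that $\rho_t$ is nondecreasing. The parameters are fixed in advance and may depend on $\mathcal A$ and $T$.

**Examples.** Optimism over a region $\{\hat\mu_t+w_t\odot z:z\in K_t\}$, with $K_t$ a symmetric convex body, has this form. Multiples of the $\ell_1$ norm give CUCB. Multiples of the $\ell_2$ norm give the closed-form ESCB index. They also give OLS-UCB-C, once the true covariance is substituted and the lower-order regularizer is removed. Its radius is then $\sqrt2f_{t,\delta}$, in the notation of Zhou et al. On the action set below, their initial exploration of all reachable pairs has to play every maximal action, and one pass completes it.

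We use the bonus only through the following facts.

**Lemma 1.** *Let $\|\cdot\|$ be a symmetric seminorm with radius $\rho$.*

*(a) If $x$ has at most $m$ nonzero coordinates, then $\|x\|\le\rho\sqrt m\,\|x\|_\infty$.*

*(b) $\|\mathbf 1_{m-1}\|\ge\rho(m-1)/\sqrt m$.*

*(c) Suppose $x$ has $m-1$ nonzero coordinates, all equal to $w$. Setting one more coordinate to $y\in[0,w]$ increases $\|x\|$ by an amount in $[0,\rho y/\sqrt m]$.*

### 2.2 The action set

The items form three disjoint groups:

- a *target* $G=\{1,\dots,m\}$;
- a *fallback* item $0$;
- $m^2$ disjoint *carriers* $Z_{ij}$, for $i,j\in[m]$, of $m-1$ items each.

The action set is
$$
\mathcal A_m=\big\{G,\ \{0\}\big\}\ \cup\ \big\{Z_{ij},\ Z_{ij}\cup\{i\}:\ i,j\in[m]\big\}.
$$
Thus $m^3/2\le d\le m^3$ and $P=2m^2+2$. We call $Z_{i1},\dots,Z_{im}$ the carriers of item $i$. All results below are about $\mathcal A_m$.

**Proposition 1.** *(i) Every policy has $\mathcal R_T\ge c\sqrt{dT}$.*

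*(ii) MOSS, run on the $P$ actions as unrelated arms, has $\mathcal R_T\le C\sqrt{dT}$.*

*(iii) Algorithm 1 with $n_0=1$ and the norm $\sqrt{8\log T}\,\|\cdot\|_1$ has $\mathcal R_T\le C\sqrt{mdT\log T}$.*

These benchmarks follow from standard results; see Appendix A.

### 2.3 Regret lower bound

**Theorem 1.** *For every $T\ge m^5$, every instance of Algorithm 1 satisfies*
$$
\mathcal R_T\ge c\sqrt{mdT}.
$$
*If moreover $n_0=1$, $\rho_T\le c\sqrt m$ and $T\le e^{cm}$, then $\mathcal R_T\ge c\sqrt m\,T$.*

**Optimality of the box.** By Proposition 1(iii), no symmetric convex region improves on CUCB by more than $\sqrt{\log T}$ on this set. The second statement applies, for example, to an ellipsoid of radius $\sqrt{2\log t}$.

**Relation to the asymptotic bound.** The theorem does not contradict Zhou et al. Their bound carries a factor $\log T$ and holds as $T\to\infty$, where that factor exceeds $\sqrt m$. Theorem 1 shows that a factor $\sqrt m$ is present at every horizon $T\geq m^5$, and that retuning cannot remove it.

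**Why it holds.** A large radius wastes rounds on the $m^2$ disjoint carriers. With a small radius, some carriers look good by chance and are played for a while. Each time, the policy decides whether to add item $i$. By Lemma 1(c) this barely changes the bonus, so the decision is almost greedy.

Overestimated target items are therefore sampled again and corrected, while underestimated ones are left alone. The estimate of $G$ falls by order $m$ item widths. Its bonus is only $\rho_t\sqrt m$ widths, so $G$ is abandoned even when it is the best action.

## 3 Sampling policies

### 3.1 Algorithms

> **Algorithm 2 (sampling).** Proceed as in Algorithm 1, with an additional nondecreasing sequence of *inflations* $\kappa_t\ge0$. In round $t$, draw a fresh $\xi_t\sim\mathcal N(0,I_d)$ and maximize
> $$S_t(a)=\hat\mu_t(a)+\|a\odot w_t\|_{(t)}+\kappa_t\sum_{i\in a}w_{t,i}\,\xi_{t,i}.$$

Algorithm 1 is the case $\kappa_t\equiv0$. The zero seminorm gives Gaussian Thompson sampling, and $\kappa_t\equiv1$ is then exact posterior sampling under a flat prior. A multiple of the $\ell_1$ norm shifts each sampled mean upwards. This gives COS-V, with the same simplifications as above.

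### 3.2 Regret lower bound

**Theorem 2.** *Let $m^5\le T\le\exp(c\sqrt m/\log m)$. Every instance of Algorithm 2 satisfies*
$$
\mathcal R_T\ge c\,m^{1/4}\sqrt{dT/\log T}.
$$
*If $\kappa_T\le\bar\kappa$ for some $1\le\bar\kappa\le c\,m^{1/4}/\sqrt{\log T}$, then $\mathcal R_T\ge c\,\bar\kappa^{-1}\sqrt{mdT/\log T}$. Exact posterior sampling with $n_0=1$ has $\mathcal R_T\ge cT\sqrt{m/\log T}$.*

**Bias and inflation do not suffice.** At these horizons, the theorem rules out both remedies proposed by Zhou et al. for Gaussian samplers, as well as their combination.

**The exponent $1/4$.** Inflation $\kappa$ blurs the decision to add an item. In our construction it divides the selection bias by about $\kappa$, and it multiplies the cost of exploration by $\kappa$. The two effects balance near $\kappa=m^{1/4}$. A similar balance appears when noise is added in adaptive data analysis (Russo and Zou, 2016).

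## 4 Mean estimation

Set
$$
L=8\log T,\qquad N=(m+1)n_0,\qquad t_0=(m^2+2)n_0+1 .
$$
Round $t_0$ is the first after the initial exploration. At that time each target item has $N$ observations, and every other item has $n_0$.

### 4.1 Concentration

Since items are independent, we may draw in advance an infinite sequence of rewards for each item and reveal the $n$-th entry at its $n$-th observation.

A *cell* is a carrier, the fallback, or a single target item. All items of a cell always have the same count. For a cell $Q$, let $e_Q(n)$ be the error in the empirical value of $Q$ after $n$ observations, so that $e_Q(n)\sim\mathcal N(0,|Q|/n)$. For $Q$ a cell or $Q=G$, put
$$
\zeta_{t,Q}=\Big(\sum_{i\in Q}w_{t,i}^2\Big)^{-1/2}\sum_{i\in Q}w_{t,i}\,\xi_{t,i}.
$$
Given the past, these variables are standard normal, and they are independent across cells.

Let $\mathcal E$ be the event that $|e_Q(n)|\le\sqrt{L|Q|/n}$ for all cells and all $n\le T$, and that all $|\zeta_{t,Q}|\le\sqrt L$ for $t_0\le t\le T$. It involves at most $T^2$ Gaussian variables, so $\mathbb P(\mathcal E^c)\le2/T^2$.

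**Lemma 2.** *Let $(W_n)$ be a standard Gaussian random walk. Let $x>0$, let $k\ge1$ be an integer, and set $p=1/100$.*

*(a) $\mathbb P(\exists n\le T:\ |W_n|\ge x\sqrt n)\le2(1+\log_2T)\,e^{-x^2/4}$.*

*(b) $\mathbb P(\sup_{n\ge k}|W_n|/n\ge x)\le1/(kx^2)$.*

*(c) With probability at least $p$, $W_n/n\ge1/(2\sqrt k)$ for all $n\in[k,2k]$.*

### 4.2 Selection bias

To control the bias without following the dynamics of the policy, we make the target means random. Fix $0<b\le1/2$, draw $\mu_1,\dots,\mu_m$ independently and uniformly from $[-3b,b]$, and keep all other means fixed.

Let $\mathcal F_t$ be generated by the observations before round $t$ and by the perturbations up to round $t$. Put $\bar\mu_{t,i}=\mathbb E[\mu_i\mid\mathcal F_t]$. Say that item $i$ is *resampled* in round $s\ge t_0$ if $A_s=Z_{ij}\cup\{i\}$ for some $j$. Summing over all pairs $(s,i)$ with $s<t$ and $i$ resampled in round $s$, define
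$$
M_t=\sum_{(s,i)}\frac{Y_{s,i}-\bar\mu_{s,i}}{n_{s,i}+1},
\qquad
D_t=\sum_{(s,i)}\frac{\hat\mu_{s,i}-\bar\mu_{s,i}}{n_{s,i}+1}.
$$
If $G$ is not played in rounds $t_0,\dots,t-1$, the update rule for an average gives
$$
\hat\mu_t(G)=\hat\mu_{t_0}(G)+M_t-D_t. \tag{1}
$$

**Lemma 3.** *(a) For every $x>0$, $\mathbb P(\max_{t\le T}|M_t|\ge x)\le2m/(Nx^2)$.*

*(b) If $\hat\mu_{t,i}\ge-b$, then $\hat\mu_{t,i}-\bar\mu_{t,i}\ge\max\{0,\ \hat\mu_{t,i}-b\}$.*

*Proof.* The policy depends on $\mu$ only through its observations. Hence the law of $\mu_i$ given $\mathcal F_t$ is $\mathcal N(\hat\mu_{t,i},1/n_{t,i})$ conditioned on $[-3b,b]$.

(a) The action $A_s$ is $\mathcal F_s$-measurable and $\mathbb E[Y_{s,i}\mid\mathcal F_s]=\bar\mu_{s,i}$, so $M$ is a martingale. The conditional variance of $Y_{s,i}$ is at most $1+4b^2\le2$. Each count $n\ge N$ occurs at most once per item, so
$$
\mathbb EM_T^2\le2m\sum_{n\ge N}(n+1)^{-2}\le2m/N.
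$$
Doob's inequality concludes.

(b) We always have $\bar\mu_{t,i}\le b$, which settles the case $\hat\mu_{t,i}\ge b$. Otherwise the interval $[2\hat\mu_{t,i}-b,\ b]$ lies in the support and is symmetric about $\hat\mu_{t,i}$. The rest of the support lies below $\hat\mu_{t,i}$, so $\bar\mu_{t,i}\le\hat\mu_{t,i}$. ∎

So if items are resampled only when their estimate is at least $-b$, the drift $D_t$ never decreases, in whatever order the actions are played.

## 5 Regret lower bounds

### 5.1 Template bounds

Let $\tau=\lfloor T/2\rfloor$ and $\eta=p^2/10^6$. Recall that $\sqrt{mdT}\le m^2\sqrt T$.

**Proposition 2 (long exploration).** *If $n_0\ge\sqrt T/m$, then $\mathcal R_T\ge m^2\sqrt T/2$.*

*Proof.* Give the items of $Z_{11}$ mean $1$ and all others mean $0$. Each pass costs $(m^2+1)(m-1)\ge m^3/2$, and the first $\lceil\sqrt T/m\rceil$ passes end before round $T$. ∎

From now on we assume $n_0<\sqrt T/m$. The initial exploration then takes at most $T/5$ rounds, so at least $T/4$ rounds lie in $[t_0,\tau]$. The next three propositions concern Algorithm 2 and are proved in Appendices C, D and E.

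**Proposition 3 (large bonus).** *Let $16\sqrt{\log(m\log T)}\le K\le\sqrt{T/m}$. Suppose that $\rho_\tau+\kappa_\tau\ge K$, and that either $\kappa_t\equiv0$ or $L\le m$. Then $\mathcal R_T\ge K\sqrt{m^3T}/80$.*

**Proposition 4 (small bonus).** *Suppose that, for some $\theta\ge1$,*
$$
2\kappa_\tau\sqrt L\le\theta
\qquad\text{and}\qquad
\max\{\rho_\tau,\ \theta,\ \sqrt L\}\le\eta\sqrt m/\theta .
$$
*Then*
$$
\mathcal R_T\ge\frac{cT}{\theta}\sqrt{\frac m{n_0}}\ge c\,m^2\sqrt T .
$$

**Proposition 5 (very long horizons).** *If $\kappa_t\equiv0$, $L>\eta^2m$ and $\rho_\tau\le\sqrt{\log T}/4$, then $\mathcal R_T\ge c\,m^2\sqrt T$.*

### 5.2 Regret of optimistic policies

*Proof of Theorem 1.* Suppose first that $L\le\eta^2m$, and take $K=\eta\sqrt m$. If $\rho_\tau\ge K$, apply Proposition 3. Otherwise apply Proposition 4 with $\theta=1$.

Suppose next that $L>\eta^2m$, and take $K=\sqrt{\log T}/4\ge\eta\sqrt m/12$. If $\rho_\tau\ge K$, apply Proposition 3. Otherwise apply Proposition 5.

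Since $m$ is large, both values of $K$ lie in the range required by Proposition 3. Every case gives $\mathcal R_T\ge c\,m^2\sqrt T$. The second statement is Proposition 4 with $\theta=n_0=1$. ∎

### 5.3 Regret of sampling policies

*Proof of Theorem 2.* Let $\theta_0=\sqrt\eta\,m^{1/4}$, so that $\theta_0=\eta\sqrt m/\theta_0$, and let $K=\theta_0/(2\sqrt L)$. If the constant in the bound on $T$ is small enough, then $\sqrt L\le\theta_0$ and
$$
K^2\ge512\log m\ge256\log(m\log T).
$$
If $\rho_\tau+\kappa_\tau\ge K$, Proposition 3 gives the first claim. Otherwise Proposition 4 applies with $\theta=\theta_0$ and gives a larger bound.

For the second claim, let $\theta=2\bar\kappa\sqrt L\le\theta_0$ and $K'=\eta\sqrt m/\theta\ge\theta_0$. If $\rho_\tau\ge K'$, apply Proposition 3 with $K'$. Otherwise apply Proposition 4 with this $\theta$.

The last claim is Proposition 4 with $\theta=2\sqrt L$ and $n_0=1$. ∎

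## 6 Concluding remarks

On a small action set with identity covariance, optimism around pooled means is worse than bandit-feedback learning by a factor $\sqrt m$, and Gaussian sampling is worse by a polynomial factor. Reaching the covariance-adaptive rate at polynomial horizons therefore takes more than a new symmetric region, radius, bias or inflation.

The results have the following limits.

- We do not know whether the exponent $1/4$ in Theorem 2 is tight.
- The policies are given the true covariance, use widths $n^{-1/2}$, and begin with passes over the maximal actions. Other dependences on the counts, and other initializations, are not covered.
- The constants are not optimized, and the proofs require very large $m$.

## References

- W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: general framework and applications. ICML, 2013.
- R. Combes, M. S. Talebi, A. Proutière and M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.
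- R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- B. Kveton, Z. Wen, A. Ashkan and M. Valko. Learning to act greedily: polymatroid semi-bandits. arXiv:1405.7752, 2014.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- X. Nie, X. Tian, J. Taylor and J. Zou. Why adaptively collected data have negative bias and how to correct for it. AISTATS, 2018.
- P. Perrault, E. Boursier, M. Valko and V. Perchet. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. NeurIPS, 2020.
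- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- J. Shin, A. Ramdas and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? NeurIPS, 2019.
- A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
- R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. NeurIPS, 2021.
- R. Zhang and R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. NeurIPS, 2024.
- J. Zhou, P. Gaillard, T. Rahier, H. Zenati and J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. NeurIPS, 2024. arXiv:2402.15171.

## Appendix

Appendix A proves the benchmarks and Appendix B the two elementary lemmas. Appendices C, D and E prove Propositions 3, 4 and 5.

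## A Proof of the benchmarks (Proposition 1)

We use two results from Lattimore and Szepesvári (2020) on $k$-armed bandits with unit-variance Gaussian noise.

- By their Theorem 15.2, if $T\ge k-1$, every policy has regret at least $\sqrt{(k-1)T}/27$ for some means in $[0,1]^k$.
- By their Theorem 9.1, MOSS has regret at most $39\sqrt{kT}$ plus the sum of the gaps. This holds for any $1$-subgaussian noise.

(i) Let $\mu$ be constant on each carrier, with carrier values in $[0,\sqrt{m-1}]$, and zero elsewhere. The total reward of a carrier is a sufficient statistic for its value and has variance $m-1$. The other items give no information, and neither $G$ nor $\{0\}$ earns more than any carrier. Rescaling the lower bound with $k=m^2$ gives $\mathcal R_T\ge\sqrt{(m-1)(m^2-1)T}/27$.

(ii) Each action has variance at most $m$ and gap at most $2m$. Running MOSS on rewards divided by $\sqrt m$ gives $\mathcal R_T\le39\sqrt{mPT}+2mP\le C\sqrt{dT}$.

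(iii) With probability at least $1-2/T^2$, we have $|\hat\mu_{t,i}-\mu_i|\le\sqrt L\,w_{t,i}$ for all $i$ and all $t_0\le t\le T$. Round $t$ then costs at most $2\sqrt L\sum_{i\in A_t}w_{t,i}$. By Cauchy–Schwarz these costs sum to at most
$$
4\sqrt L\sum_i\sqrt{n_{T+1,i}}\le4\sqrt{LmdT}.
$$
The initial pass and the failure event add at most $2mP+4m/T$. ∎

## B Proofs of Lemmas 1 and 2

*Lemma 1.* A symmetric seminorm is convex and even in each coordinate, so it is nondecreasing in the absolute value of each coordinate. This gives (a) and the lower bound in (c).

The vector $(m-1)\mathbf 1_m$ is a sum of $m$ permutations of $\mathbf 1_{m-1}$, which gives (b). By convexity and (b), the increase in (c) is at most
$$
y\,\big(\|\mathbf 1_m\|-\|\mathbf 1_{m-1}\|\big)\le\rho y/\sqrt m. \qquad ∎
$$

*Lemma 2.* (a) Consider a block $2^j\le n\le2^{j+1}$. The exponential maximal inequality bounds the probability that $|W_n|\ge x2^{j/2}$ somewhere in the block by $2e^{-x^2/4}$. Sum over the blocks.

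(b) This is Doob's inequality for the reverse martingale $W_n/n$.

(c) We have $W_k\ge2\sqrt k$ with probability at least $0.022$. Independently, by Lévy's inequality, $W_n-W_k\ge-\sqrt k$ for all $n\in[k,2k]$ with probability at least $0.68$. On both events $W_n/n\ge\sqrt k/(2k)$ throughout the range. ∎

## C Large bonuses (Proposition 3)

Let $\Delta=\frac K8\sqrt{m^3/T}$, which is at most $m$. Give $Z_{11}$ value $\Delta$, spread evenly over its items, and give every other item mean $0$. The actions $Z_{11}$ and $Z_{11}\cup\{1\}$ are optimal, and all others have gap $\Delta$.

Call a carrier other than $Z_{11}$ *lagging* if its count is at most $2T/(m^2-1)$. The carriers' counts sum to at most $T$, so at least $(m^2-1)/2$ carriers are lagging in every round. With probability at least $1/2$, both of the following hold.

1. $|e_Q(n)|\le\frac K4\sqrt{|Q|/n}$ for all cells and all $n\le T$. By Lemma 2(a), this fails with probability at most $6m^2(1+\log_2T)(m\log T)^{-4}$.
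2. If $\kappa_t\not\equiv0$, then $\mathcal E$ holds, and in every round some lagging carrier $Z$ has $\zeta_{t,Z}\ge1$. This fails with probability at most $2/T^2+T\cdot0.85^{(m^2-1)/2}$, which is small because $L\le m$.

Work on this event. Fix $t>\tau$ and put $K_t=\rho_t+\kappa_t\ge K$. By Lemma 1(b), some lagging carrier $Z$, with count $n$, satisfies
$$
S_t(Z)\ge\sqrt{\frac{m-1}n}\Big(\frac34\rho_t+\kappa_t-\frac K4\Big)
\ge\frac{K_t}2\sqrt{\frac{(m-1)(m^2-1)}{2T}}
\ge\frac{K_t}4\sqrt{\frac{m^3}T}.
$$

Now let $a$ be an optimal action that has already been played at least $T/8$ times. Its widths are at most $\sqrt{8/T}$. Using Lemma 1(a) and $\kappa_t\sqrt L\le\kappa_t\sqrt m$,
$$
S_t(a)\le\Delta+\sqrt{\frac8T}\Big[(\sqrt{m-1}+1)\Big(\frac K4+\kappa_t\sqrt L\Big)+\rho_t\sqrt m\Big]
\le\Delta+\frac{9K_tm}{\sqrt T}.
$$
For large $m$ this is smaller than $S_t(Z)$. Hence each optimal action is played at most $\lceil T/8\rceil$ times after round $\tau$. At least $T/4-2\ge T/5$ rounds then cost $\Delta$, and $\mathcal R_T\ge\Delta T/10$. ∎

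## D Small bonuses (Proposition 4)

### D.1 The instance

Let $u=N^{-1/2}$ be the width of a target item at round $t_0$, and set
$$
J=\frac{pm}{128\,\theta},\qquad
\epsilon=\frac{pJu}{64},\qquad
\lambda=\frac{\eta\,mu}{\theta},\qquad
V=-\theta mu-\epsilon .
$$
The hypotheses and the value of $\eta$ give $\theta\le m^{1/4}$, $J\ge L$ and $\epsilon\le mu/100$. For all $t\le\tau$ they also give
$$
\kappa_t\sqrt L\le\frac\theta2,
\qquad
\max\{\rho_t,\ \theta,\ \sqrt L\}\,\sqrt m\,u\le\lambda\le\frac{\epsilon}{100}. \tag{2}
$$

Give the fallback mean $V$. Give each carrier value $V-mu/8$, spread evenly over its items. Draw the target means as in Section 4.2 with $b=\theta u$.

Since $u\le m^{-1/2}$, we have $b\le1/2$ and all action values lie in $[-m,m]$. Every action other than $G$ has value at most $V$, whereas $\mathbb E\,\mu(G)=V+\epsilon$.

### D.2 The favorable event

Call a carrier $Z$ *lucky* if $e_Z(n)\ge3mu/8$ for all $n\in[n_0,2n_0]$. Because
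$$
\tfrac12\sqrt{(m-1)/n_0}=\tfrac12\sqrt{m^2-1}\,u\ge3mu/8,
$$
Lemma 2(c) shows that each carrier is lucky with probability at least $p$. A lucky carrier is *fresh* as long as its count is below $2n_0$.

Call a target item $i$ *good* if all three of the following hold:

- $\mu_i\ge(\theta-\frac14)u$;
- $e_{\{i\}}(n)\ge u/2$ for all $n\in[N,2N]$;
- at least $pm/2$ of its carriers are lucky.

These conditions are independent. Their probabilities are at least $1/(16\theta)$, $p$ and $1/2$, the last by Chebyshev's inequality. So items are good independently, each with probability at least $p/(32\theta)=4J/m$. A good item satisfies
$$
\hat\mu_{t,i}\ge(\theta+\tfrac14)u\qquad\text{whenever } N\le n_{t,i}\le2N. \tag{3}
$$

The favorable event is the intersection of the following four events.

1. $\mathcal E$ holds.
2. There are at least $2J$ good items. By the Chernoff bound, this fails with probability at most $e^{-J/2}$.
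3. In every round with at least $J$ fresh carriers, some fresh carrier $Z$ has $\zeta_{t,Z}\ge0$. The set of fresh carriers in round $t$ is independent of $\xi_t$, so this fails with probability at most $T2^{-J}$.
4. Each of $|\mu(G)-V-\epsilon|$, $|\hat\mu_{t_0}(G)-V-\epsilon|$ and $\max_{t\le T}|M_t|$ is at most $10\lambda$. The variances of $\mu(G)$ and $\hat\mu_{t_0}(G)$ are at most $m(\frac43\theta^2+1)u^2\le3\lambda^2$. By Chebyshev's inequality and Lemma 3(a), this fails with probability at most $0.08$.

Since $J\ge L$, the favorable event has probability at least $1/2$. We work on it from now on, and consider rounds $t\in[t_0,\tau]$.

### D.3 Items are resampled selectively

The fallback has width at most $n_0^{-1/2}\le\sqrt{2m}\,u$. By $\mathcal E$ and (2),
$$
S_t(\{0\})\ge V-(1+\kappa_t)\sqrt{2Lm}\,u\ge V-3\lambda. \tag{4}
$$

Suppose a carrier $Z$ of item $i$ has count at least $N$. Then all widths in $Z\cup\{i\}$ are at most $u$. Both $Z$ and $Z\cup\{i\}$ have score at most
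$$
V-\frac{mu}8+\theta u+(1+\kappa_t)\sqrt L\,(\sqrt m+1)u+\rho_t\sqrt m\,u
\le V-\frac{mu}8+5\lambda<V-3\lambda .
$$
By (4), neither is played.

So whenever $Z$ or $Z\cup\{i\}$ is played, the items of $Z$ have width larger than $u\ge w_{t,i}$. Lemma 1(c) then gives
$$
\big|S_t(Z\cup\{i\})-S_t(Z)-\hat\mu_{t,i}\big|
\le\Big(\frac{\rho_t}{\sqrt m}+\kappa_t\sqrt L\Big)u\le\theta u .
$$
This has two consequences.

- **(R1)** If item $i$ is resampled in round $t$, then $\hat\mu_{t,i}\ge-\theta u$.
- **(R2)** If $\hat\mu_{t,i}>\theta u$, then no carrier of $i$ is played without $i$ in round $t$.

### D.4 The target is never played

Assume that $G$ has not been played in rounds $t_0,\dots,t-1$. We show that it is not played in round $t$.

By (R1) and Lemma 3(b), every term of $D_t$ is nonnegative. The bonus and the perturbation of $G$ are each at most $\lambda$. By (1) and the fourth part of the favorable event,
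$$
S_t(G)\le V+\epsilon+22\lambda-D_t. \tag{5}
$$

Call a good item *spent* if $n_{t,i}\ge(1+p/4)N$. There are at least $2J$ good items, so one of the following two cases applies.

*Case 1: at least $J$ good items are spent.* Each of them has been resampled at least $pN/4$ times at counts below $2N$. By (3) and Lemma 3(b), each such round adds at least $u/(8N)$ to $D_t$. Hence
$$
D_t\ge J\cdot\frac{pu}{32}=2\epsilon .
$$
By (5) and (4), $S_t(G)\le V-\epsilon+22\lambda<S_t(\{0\})$.

*Case 2: at least $J$ good items are not spent.* Let $i$ be one of them. By (3) and (R2), every play of one of its carriers since round $t_0$ has resampled $i$. The number of these plays is therefore
$$
n_{t,i}-N<pN/4\le pmn_0/2 .
$$
Item $i$ has at least $pm/2$ lucky carriers. One of them has thus been played fewer than $n_0$ times since $t_0$, and is still fresh.

It follows that there are at least $J$ fresh carriers, and one of them, $Z$, has $\zeta_{t,Z}\ge0$. Its bonus is nonnegative, so
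$$
S_t(Z)\ge V-\frac{mu}8+\frac{3mu}8=V+\frac{mu}4>V+\epsilon+22\lambda\ge S_t(G).
$$

In both cases $G$ is not played. By induction, it is not played in any round of $[t_0,\tau]$.

**Conclusion of the proof.** On the favorable event, $\mu(G)\ge V+\epsilon-10\lambda\ge V+\epsilon/2$. Each of the at least $T/4$ rounds in $[t_0,\tau]$ then costs at least $\epsilon/2$. Averaging over the target means,
$$
\mathcal R_T\ge\frac{\epsilon T}{16}\ge\frac{cT}\theta\sqrt{\frac m{n_0}} .
$$
Finally, $n_0<\sqrt T/m$, $\theta\le m^{1/4}$ and $T\ge m^5$ give
$$
\frac T\theta\sqrt{\frac m{n_0}}\ge(mT)^{3/4}\ge m^2\sqrt T. \qquad ∎
$$

## E Very long horizons (Proposition 5)

Let $K=\sqrt{\log T}/4$ and $\delta=\sqrt{m/n_0}$. Give $Z_{11}$ value $\delta$, spread evenly over its items, and give every other item mean $0$.

By Lemma 2(b), with probability at least $1-2/m$, both $|e_{\{0\}}(n)|$ and $|e_{\{1\}}(n)|$ are at most $\delta$ for all $n\ge n_0$. The variable $e_{Z_{11}}(n_0)$ is independent of these and has standard deviation at least $3\delta/4$. Since $K$ is large,
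$$
\mathbb P\big(e_{Z_{11}}(n_0)<-(K+3)\delta\big)\ge e^{-2K^2}=T^{-1/8}.
$$

Suppose both events occur. As long as $t\le\tau$ and $Z_{11}$ has count $n_0$, both actions containing it have score less than
$$
\delta-(K+3)\delta+\delta+K\delta=-\delta\le S_t(\{0\}).
$$
So neither is played in $[t_0,\tau]$, and each of these rounds costs $\delta\ge mT^{-1/4}$. Therefore $\mathcal R_T\ge c\,mT^{5/8}$. Since $L>\eta^2m$ and $m$ is large, $T\ge m^8$, and this bound is at least $c\,m^2\sqrt T$. ∎
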